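\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand\A{\mathcal{A}}
\newcommand\C{\mathcal{C}}
\newcommand\D{\mathcal{D}}
\newcommand\E{\mathbb{E}}
\newcommand\I{\mathbb{I}}
\newcommand\bits{\{0,1\}}
\newcommand\signs{\{\pm1\}}
\newcommand\err{\mathrm{err}}
\newcommand\opt{\mathrm{opt}}
\newcommand\poly{\mathrm{poly}}
\newcommand\negl{\mathrm{negl}}
\newcommand\adv{\mathrm{adv}}
\newcommand\Sort{\mathrm{Sort}}
\newcommand\Top{\mathrm{Top}}
\newcommand\pp{\mathsf{pp}}
\newcommand\com{\mathsf{com}}
\newcommand\crs{\mathsf{crs}}
\newcommand\Com{\mathsf{Com}}
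\newcommand\Enc{\mathsf{Enc}}
\newcommand\Trace{\mathsf{Trace}}
\newcommand\Read{\mathsf{Read}}
\newcommand\Rec{\A_{\mathrm{Recover}}}
\newcommand\Hea{\A_{\mathrm{Heavy}}}
\newcommand\Rea{\A_{\mathrm{Realizable}}}

\title{No Efficient Private Realizable-to-Agnostic Transformation,\\ Even When Agnostic Learning Is Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private PAC learner can be converted into a private agnostic learner, and the conversion needs hardly more additional samples than non-private agnostic learning does~\citep{BNS15,ABMS20,LWY25}. These transformations do not run in polynomial time in general. The usual explanation is unrelated to privacy: agnostic learning can be hard by itself.

We show that there is a second obstacle. Assuming the hardness of learning with errors, we construct a class of VC dimension one that has a polynomial-time PAC learner with pure differential privacy and a polynomial-time agnostic learner, but no polynomial-time agnostic learner with approximate differential privacy. For every constant $\eta>0$, an efficient private learner cannot even reach error $1/2-\eta$ when the best concept has error at most $\eta$. The main ingredient is unconditional. It is a low-rank Boolean matrix, almost all of whose entries are ones, in which a column can be efficiently list-recovered from any small fraction of its ones.
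\end{abstract}

\section{Introduction}

Differential privacy (DP)~\citep{DMNS06} limits what the output of an algorithm can reveal about any one record of its input. \citet{KLNRS11} began the study of learning under this constraint, in two settings. In the \emph{realizable} setting the labels come from a concept in a known class $\C$. In the \emph{agnostic} setting the labels are arbitrary, and the learner competes with the best concept in $\C$.

As far as samples are concerned, privacy and label noise are separate costs. \citet{BNS15} and \citet{ABMS20} turn any private realizable learner into a private agnostic learner by first relabeling the data with a concept from $\C$. \citet{LWY25} sharpened this transformation. If the realizable learner uses $m$ samples, their agnostic learner uses $\widetilde O(m+\mathrm{VC}(\C)/\alpha^2)$ samples for excess error $O(\alpha)$. One pays for private learning without noise and for agnostic learning without privacy, and the combination costs essentially nothing more.

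The relabeling step searches through all labelings of a subsample, which can take exponential time. \citet[Appendix A]{LWY25} point out that a generally efficient transformation cannot be expected, because some classes are easy to learn without noise and hard to learn with it. Such classes are hard for non-private algorithms too, so they leave open the computational counterpart of the additive bound:
\begin{quote}
\emph{If a class has an efficient private realizable learner and an efficient agnostic learner, must it have an efficient private agnostic learner?}
\end{quote}
Both conditions are clearly necessary. They are also sufficient under random classification noise and under Massart noise (Appendix~\ref{app:disc}).

\subsection{Results}

We answer the question negatively under the learning with errors (LWE) assumption.

\begin{theorem}[Informal Version of Theorem~\ref{thm:main}]\label{thm:intro}
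Assume LWE. There is a class $\C$ of polynomial-size circuits over $\bits^n$, with VC dimension and Littlestone dimension at most one, such that:
\begin{enumerate}
\item $\C$ is PAC learnable in polynomial time with pure differential privacy;
\item $\C$ is agnostically learnable in polynomial time;
\item $\C$ is not agnostically learnable in polynomial time with approximate differential privacy. For every constant $\eta>0$, this holds even if some concept has error at most $\eta$ and the learner only has to reach error $1/2-\eta$.
\end{enumerate}
\end{theorem}

The two learners are distribution-free, and their running times are polynomial in all parameters, including $1/\alpha$. In all three items the hypothesis may be an arbitrary circuit. The theorem therefore excludes every efficient transformation, black-box or not, even one that is handed an agnostic learner. It also excludes transformations that weaken pure privacy to approximate privacy, or that only achieve error $O(\opt)+\alpha$. The obstacle is purely computational, since classes of Littlestone dimension one have approximately private agnostic learners whose sample size does not depend on $n$~\citep{BLM20,ABMS20}.

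In our class, noiseless data reveals a secret key, and the key makes private learning easy. The difficulty lies in keeping agnostic learning easy. The standard way to make a secret recoverable only from noiseless data is to encode it in parities, and this makes agnostic learning hard. We encode the secret in a matrix of low rank over the reals, so that noisy labels can be handled by regression. The matrix is provided by the following unconditional result.

\begin{theorem}[Informal Version of Theorem~\ref{thm:mask}]
For all constants $K,\eta>0$ and infinitely many $n$, there is a Boolean matrix with at least $n^K$ rows, $2^{n^{\Omega_{K,\eta}(1)}}$ columns, real rank at most $n$, and at most an $\eta$ fraction of zeros, with the following property. Given any $n$ rows, one can list all columns that equal one on these rows in time $\poly(n)$, where the polynomial does not depend on $K$ or $\eta$.
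\end{theorem}

\subsection{Related Work}

\paragraph{Realizable-to-agnostic transformations:} Besides the relabeling method, there are reductions for semi-private learning~\citep{HKLM22} and reductions that pass through replicability~\citep{BGH23}. Relabeling remains in active use~\citep{MY26,KT26}. These reductions control sample complexity. \citet{RSS26} note that the general reductions are not known to be efficient, and design efficient private agnostic learners for halfspaces under structured marginals by privatizing $L_1$ regression directly. Our agnostic learner is also $L_1$ regression, but its feature map is computed from one training example.

\paragraph{Computational hardness of private learning:} \citet{BZ16} used order-revealing encryption to construct a class that is efficiently learnable but not efficiently privately learnable. \citet{BCD24} obtained such a class that is also efficiently online learnable, and \citet{Bun20} gave a separation in the opposite direction. The classes of \citet{BZ16} and \citet{BCD24} are hard for private learners already without noise, so they fail item~1 of Theorem~\ref{thm:intro}. Parities satisfy item~1~\citep{KLNRS11}, but are believed to fail item~2. We know of no earlier class that satisfies all three items. The cryptographic part of our proof follows an established pattern. The conflict between traitor tracing and privacy is due to \citet{DNRRV09}. Placing public parameters in the examples and enforcing well-formedness with zero-knowledge proofs are ideas of \citet{BZ16}.

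\paragraph{Low-rank Boolean matrices:} \citet{NW95} obtained gaps between logarithmic rank and communication complexity by composing a low-degree function with itself. We compose the function $\Sort$ of \citet{Amb06}, whose powers are known to have certificates much longer than their degree~\citep{Tal13,OSTWZ14}. Our use of address gadgets and of repeated restriction is borrowed from lifting theorems~\citep{RM99,GLMWZ16}, and our use of list decoding resembles the reconstruction argument of \citet{Tre01}. Our contribution here is an algorithm that recovers a column from an adversarially chosen set of rows, in time far smaller than the number of rows.

\section{Preliminaries}

The domain is $\bits^n$. A concept class is a sequence $\C=(\C_n)$, where $\C_n$ is a set of functions $\bits^n\to\bits$ computed by circuits of size $\poly(n)$. For a distribution $\D$ over $\bits^n\times\bits$, let $\err_\D(g)=\Pr_{(x,y)\sim\D}[g(x)\ne y]$ and $\opt_\D=\min_{c\in\C_n}\err_\D(c)$. We write $\log$ for the binary logarithm.

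\begin{definition}[Efficient Learning]
An \emph{efficient agnostic learner} for $\C$ receives $n,\alpha,\beta$ and i.i.d.\ examples from any $\D$, runs in time $\poly(n,1/\alpha,\log(1/\beta))$, and with probability at least $1-\beta$ outputs a circuit $g$ with $\err_\D(g)\le\opt_\D+\alpha$. An \emph{efficient PAC learner} needs this accuracy only when $\opt_\D=0$.
\end{definition}

\begin{definition}[Differential Privacy]
An algorithm $\A$ is $(\varepsilon,\delta)$-DP if $\Pr[\A(S)\in O]\le e^\varepsilon\Pr[\A(S')\in O]+\delta$ for all events $O$ and all datasets $S,S'$ that differ in one entry. If $\delta=0$, it is $\varepsilon$-DP. The running time of an efficient private learner may also be polynomial in $1/\varepsilon$ and, when $\delta>0$, in $\log(1/\delta)$.
\end{definition}

We use three standard algorithmic tools.

\begin{lemma}[$L_1$ Regression~\citep{KKMS08}]\label{lem:l1}
Let $\Phi:\bits^n\to\bits^r$ be a given circuit, and let $c$ be an unknown Boolean function of the form $c(x)=\langle\theta,\Phi(x)\rangle$ with $\theta\in\mathbb R^r$. From examples of any $\D$, one can compute in time $\poly(|\Phi|,1/\alpha,\log(1/\beta))$ a circuit $g$ such that $\err_\D(g)\le\err_\D(c)+\alpha$ with probability at least $1-\beta$.
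\end{lemma}
\begin{proof}
Use linear programming to find $\hat\theta$ minimizing the empirical mean of $|\langle\hat\theta,\Phi(x)\rangle-y|$. The minimum is at most the empirical error of $c$. Rounding $\langle\hat\theta,\Phi(x)\rangle$ at a uniform threshold in $[0,1]$ has expected empirical error at most this minimum, so the best threshold does too. The result and $c$ are both halfspaces in $\Phi(x)$, and the VC bound finishes the proof.
\end{proof}

\begin{lemma}[Private Heavy Strings]\label{lem:heavy}
There is a polynomial-time $\varepsilon$-DP algorithm $\Hea$ that takes $N$ items from $\bits^\ell\cup\{\bot\}$ and outputs at most $N$ strings. With probability at least $1-\beta$, every output string occurs in the input, and every string occurring at least $\tau=(4\ell/\varepsilon)\ln(2N\ell/\beta)$ times is output.
\end{lemma}
\begin{proof}
Start from the empty prefix and run $\ell$ rounds. In each round, count the items that begin with each one-bit extension of a surviving prefix, and add Laplace noise of scale $2\ell/\varepsilon$ to each count. Keep the extensions whose noisy count exceeds $\tau/2$, truncating to $N$ of them if necessary. Each round has $L_1$ sensitivity $2$ and is $(\varepsilon/\ell)$-DP. With probability at least $1-\beta$, all of the at most $2N\ell$ noise values have magnitude below $\tau/2$, and then both conclusions hold.
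\end{proof}

As usual, we assume that Laplace noise can be sampled exactly. Noisy counts are our only private operation, and they have finite-precision implementations~\citep{BV18}.

\begin{lemma}[List Decoding~\citep{GS00}]\label{lem:code}
For every power of two $\lambda\ge2$ there is a code $E:\bits^\lambda\to\signs^b$, where $b$ is a power of two with $\lambda\le b\le\poly(\lambda)$, such that the following take time $\poly(\lambda)$: computing $E$, and listing, for a given $w\in\signs^b$, all $\kappa$ with $\langle w,E(\kappa)\rangle\ge b/\lambda^2$.
\end{lemma}

A Reed--Solomon code concatenated with the Hadamard code has these properties.

We turn to the cryptographic tools. The security parameter is $\lambda$, adversaries are circuits of size $\poly(\lambda)$, and $\negl$ denotes a quantity that is $\lambda^{-\omega(1)}$.

\begin{definition}[Succinct Traitor Tracing]\label{def:tt}
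The users are the strings in $\bits^L$. Algorithm $\mathsf{Setup}$ outputs a public key $\mathsf{pk}$ and a master key $\mathsf{msk}$, and $\mathsf{KeyGen}(\mathsf{msk},j)$ outputs a key for user $j$. For each user and each bit $y$, algorithm $\mathsf{Dec}$ recovers $y$ from that user's key and $\Enc(\mathsf{pk},y)$ with probability $1-\negl$. These four algorithms run in time $\poly(\lambda,L)$.

A \emph{decoder} is a randomized circuit $P$. Its advantage is $\adv(P)=\Pr[P(\Enc(\mathsf{pk},y))=y]-1/2$ for a uniform bit $y$. Algorithm $\Trace^P(\mathsf{msk},\zeta)$ runs in time $\poly(\lambda,2^L,1/\zeta)$ and outputs a set $T$ of users. Suppose that $2^L,1/\zeta\le\poly(\lambda)$, and that an adversary receives $\mathsf{pk}$, requests the keys of a set $Q$ of users, and outputs $P$. We require
\begin{equation}\label{eq:tt}
\Pr[T\not\subseteq Q]\le\negl\qquad\text{and}\qquad\Pr[\adv(P)\ge\zeta\text{ and }T=\emptyset]\le\negl .
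\end{equation}
\end{definition}

\begin{lemma}[Primitives from LWE]\label{lem:crypto}
Assume that LWE with subexponential modulus-to-noise ratio is hard for polynomial-size circuits. Then the following exist.
\begin{enumerate}
\item A succinct traitor tracing scheme~\citep{GKW18,CVWWW18}.
\item A pseudorandom function (PRF) with $\lambda$-bit keys~\citep{GGM86}.
\item A computationally hiding commitment $\Com_\rho$ that is perfectly binding with probability $1-\negl$ over a public random string $\rho$~\citep{Naor91}.
\item A non-interactive zero-knowledge (NIZK) proof system for NP statements of any given polynomial length~\citep{PS19,FLS99}. Honest proofs are accepted with probability $1-\negl$. With probability $1-\negl$ over the reference string $\crs$, no false statement has an accepting proof. A simulator generates $\crs$ with a trapdoor, and then produces each proof from the statement and the trapdoor alone. For polynomially many true statements, the simulated string and proofs are indistinguishable from real ones.
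\end{enumerate}
\end{lemma}

Throughout, ``LWE'' means the assumption of Lemma~\ref{lem:crypto}, and we use it only through these four primitives. In the cited tracing schemes, the user keys are generated one at a time from a short master key, as Definition~\ref{def:tt} requires.

The second condition in \eqref{eq:tt} is usually stated in a form that gives $\Pr[T\neq\emptyset]\ge\Pr[\adv(P)\ge\zeta]-\negl$. Our form follows by running the tracer with $\zeta/2$. Indeed, let the adversary estimate $\adv(P)$ to within $\zeta/4$, keep $P$ if the estimate is at least $3\zeta/4$, and output a fixed constant decoder otherwise. The constant decoder is traced to nobody, by the first condition with $Q=\emptyset$. A kept decoder has advantage at least $\zeta/2$. Hence $\Pr[P\text{ is kept and }T\ne\emptyset]\ge\Pr[P\text{ is kept}]-\negl$, and a decoder with advantage at least $\zeta$ is kept except with negligible probability.

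\section{The Low-Rank Mask}\label{sec:mask}

Our concepts will have the form $y_\kappa(j)\cdot G(j,\kappa)$, where $\kappa$ is a secret key and $j$ is the index of an example. The factor $y_\kappa$ is easy to learn, but an efficient private learner without $\kappa$ needs a number of samples that grows polynomially with the number of indices. The factor $G$ is a mask that erases a small fraction of the positive labels. Labels given by $y_\kappa$ alone will look slightly noisy, and they will keep $\kappa$ hidden. Labels that respect the mask should reveal $\kappa$.

This puts two demands on $G$. First, it should have low rank, so that Lemma~\ref{lem:l1} applies. Second, since a realizable distribution may put all its mass on positive examples, \emph{every} moderately large set of indices with $G(j,\kappa)=1$ should reveal $\kappa$. Both demands must be met with resources much smaller than the number of indices.

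For an integer $k\ge2$, put
\begin{gather*}
h=\lfloor 3^k/2\rfloor,\qquad d=(5k+1)k2^k,\\
q=k4^k,\qquad m=2^{5k},\qquad t=q(5k+m),\qquad\gamma=2^{-2t-3}.
\end{gather*}
Call $(k,\lambda)$ \emph{legal} if $\lambda$ is a power of two and $\lambda\ge\gamma^{-2h}$. For a legal pair, put
\[
L=h\log\lambda,\qquad J=\bits^L,\qquad M=|J|=\lambda^h .
\]
Legality implies $2^t\le\lambda$, $\gamma\ge1/\lambda$ and $L\le\log^2\lambda\le\lambda$. The separation will come from the fact that $h/d\to\infty$ as $k\to\infty$.

\begin{theorem}\label{thm:mask}
There is an absolute constant $c_0$ such that the following holds for every legal $(k,\lambda)$. There are integers $r,R\le\lambda^{c_0d}$ and functions $G_H:J\times\bits^\lambda\to\bits$, indexed by the strings $H$ of some length at most $\lambda^{c_0d}$, with three properties.
\begin{enumerate}
\item[(a)] For all $j,\kappa$ and uniform $H$, we have $\Pr[G_H(j,\kappa)=0]=2^{-k}$.
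\item[(b)] There are maps $\phi_H:J\to\bits^r$ and vectors $\theta_\kappa\in\mathbb R^r$ with $G_H(j,\kappa)=\langle\theta_\kappa,\phi_H(j)\rangle$.
\item[(c)] All but a $2^{-\lambda}$ fraction of the strings $H$ are \emph{good}. For good $H$, every $\kappa$, and every $Z\subseteq J$ of size $R$ on which $G_H(\cdot,\kappa)=1$, an algorithm $\Rec(H,Z)$ outputs a list containing $\kappa$.
\end{enumerate}
Each of $G_H$, $\phi_H$ and $\Rec$ is computed by a single algorithm, given $k,\lambda,H$, in time at most $\lambda^{c_0d}$.
\end{theorem}

We begin with a function of low degree that cannot be forced to one by fixing few variables.

\begin{lemma}\label{lem:f}
There is an explicit function $f:\signs^q\to\bits$ of degree at most $k2^k$ that vanishes on a $2^{-k}$ fraction of its inputs, such that every assignment to fewer than $3^k$ variables extends to a zero of $f$.
\end{lemma}
\begin{proof}
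Let $\Sort(z_1,z_2,z_3,z_4)=(z_1z_2+z_2z_3+z_3z_4-z_4z_1)/2$. It equals $z_1z_2$ when $z_1=z_3$ and $z_3z_4$ otherwise, so it is $\signs$-valued. It has mean zero. It also remains nonconstant when any two variables are fixed. If the two free variables are adjacent on the cycle $1,2,3,4$, their product has a nonzero coefficient. If they are opposite, exactly one of them has a nonzero coefficient.

Let $\Sort_0(z)=z$, and let $\Sort_i$ apply $\Sort$ to four copies of $\Sort_{i-1}$ on disjoint variables. Then $\Sort_i$ has $4^i$ variables, degree at most $2^i$ and mean zero. It remains nonconstant when fewer than $3^i$ variables are fixed. To see this, note that at most two of the four copies have $3^{i-1}$ or more fixed variables, and by induction the other copies can independently take either value. The function
\[
f(z^1,\dots,z^k)=1-\prod_{i=1}^k\frac{1-\Sort_k(z^i)}{2}
\]
therefore has all the stated properties.
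\end{proof}

Next, partition $[t]$ into $q$ blocks, each with $5k$ \emph{address coordinates} and $m=2^{5k}$ \emph{data coordinates}. For $\xi\in\signs^t$, the address bits of each block select one of its data bits. Let $F(\xi)$ be the value of $f$ on the $q$ selected bits.

Call $I\subseteq[t]$ \emph{admissible} if $|I|\le d$ and $I$ contains at most one data coordinate from each block. The selected bit of a block is a polynomial whose monomials each contain one data coordinate and at most $5k$ address coordinates. Thus the Fourier expansion of $F$ has the form
\begin{equation}\label{eq:fourier}
F(\xi)=\sum_{I\text{ admissible}}\widehat F(I)\chi_I(\xi),\qquad \chi_I(\xi)=\prod_{e\in I}\xi_e,\qquad|\widehat F(I)|\le1 .
\end{equation}

Let $E$ be the code of Lemma~\ref{lem:code}, let $\Sigma=[b]\times\signs$, and define $u_\kappa:\Sigma\to\signs$ by $u_\kappa(p,\pm1)=\pm E(\kappa)_p$. Put
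\[
R_0=h\bigl(2t+|\Sigma|^d\bigr)+\lambda+1,\qquad R=\lambda R_0,\qquad s_0=|\Sigma|/\lambda .
\]
Identify $\Sigma^t$ with the finite field of that size, and identify $J$ with a subset of this field. The string $H$ lists the coefficients of a polynomial of degree less than $R_0$, which we view as a map $H:J\to\Sigma^t$. For uniform $H$, its values at any $R_0$ or fewer distinct indices are independent and uniform. The mask is
\[
G_H(j,\kappa)=F\bigl(u_\kappa(H(j)_1),\dots,u_\kappa(H(j)_t)\bigr).
\]

The recovery algorithm will look for a large subset of $\Sigma$ on which $u_\kappa$ is biased. Such a subset is enough to find $\kappa$.

\begin{claim}\label{cla:set}
Given $\Lambda\subseteq\Sigma$ with $|\Lambda|\ge s_0$, one can compute in time $\poly(\lambda)$ a list containing every $\kappa$ with $|\E_{\sigma\in\Lambda}u_\kappa(\sigma)|\ge1/\lambda$.
\end{claim}
\begin{proof}
Let $w_p=\I[(p,+1)\in\Lambda]-\I[(p,-1)\in\Lambda]$. Every such $\kappa$ has $|\langle w,E(\kappa)\rangle|\ge s_0/\lambda=2b/\lambda^2$. Let $w^+$ and $w^-$ be obtained by replacing the zeros of $w$ with $+1$ and $-1$, respectively. Since $w=(w^++w^-)/2$, it suffices to decode the four words $\pm w^+,\pm w^-$ with Lemma~\ref{lem:code}.
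\end{proof}

The set $Z$ is chosen adversarially, so on $Z$ some coordinates of $H(j)$ may be confined to small subsets of $\Sigma$, possibly depending on other coordinates. We now show that only a few such constraints can hold simultaneously.

A \emph{test} is a triple $(I,e,Y)$, where $I$ is admissible, $e\in I$ is the \emph{pivot}, and $Y\subseteq\Sigma^I$ contains at most $s_0$ extensions of each $v\in\Sigma^{I\setminus\{e\}}$. An index $j$ \emph{passes} the test if $H(j)_I\in Y$. A \emph{chain} is a sequence of tests in which no pivot lies in the set $I$ of an earlier test. We call $H$ \emph{good} if, for every chain of length $h$, fewer than $R_0$ indices pass all of its tests.

\begin{claim}\label{cla:good}
A uniform $H$ is good with probability at least $1-2^{-\lambda}$.
\end{claim}
\begin{proof}
Fix a chain of length $h$ and an index $j$. Consider one test of the chain, and condition on the coordinates of $H(j)$ read by earlier tests and on the non-pivot coordinates of this test. The pivot coordinate is still uniform, so the test is passed with probability at most $1/\lambda$. Hence $j$ passes the whole chain with probability at most $\lambda^{-h}=1/M$. By $R_0$-wise independence, the probability that some $R_0$ indices all pass is at most
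\[
\binom{M}{R_0}M^{-R_0}\le\frac1{R_0!}\le2^{1-R_0}.
\]
There are at most $2^{2t+|\Sigma|^d}$ tests, and so at most $2^{R_0-\lambda-1}$ chains of length $h$. A union bound gives the claim.
\end{proof}

For a set $Z\subseteq J$, an admissible $I$, a pivot $e\in I$ and $v\in\Sigma^{I\setminus\{e\}}$, order the symbols $\sigma\in\Sigma$ by decreasing value of $|\{j\in Z:H(j)_I=(v,\sigma)\}|$, breaking ties lexicographically. Let $\Top_s(Z,I,e,v)$ be the set of the first $s$ symbols. The \emph{top test} of $(Z,I,e)$ is the test with $Y=\{(v,\sigma):\sigma\in\Top_{s_0}(Z,I,e,v)\}$.

The algorithm maintains a set $U$ of data coordinates and a set $B$ of blocks. A pair $(I,e)$, with $I$ admissible and $e\in I$, is \emph{open} in either of two cases:
\begin{itemize}
\item (data type) $e$ is a data coordinate outside $U$;
\item (address type) $I$ consists of address coordinates of a single block outside $B$.
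\end{itemize}

\begin{algo}[$\Rec(H,Z)$]\leavevmode
\begin{enumerate}
\item Set $U=\emptyset$ and $B=\emptyset$.
\item While there is an open pair $(I,e)$ such that at least $\gamma|Z|$ indices of $Z$ pass the top test of $(Z,I,e)$, replace $Z$ by the set of these indices. If the pair has data type, add all data coordinates of $I$ to $U$. Otherwise, add its block to $B$.
\item For every open pair $(I,e)$, every $v\in\Sigma^{I\setminus\{e\}}$ and every $s_0\le s\le|\Sigma|$, apply Claim~\ref{cla:set} to $\Top_s(Z,I,e,v)$. Output the union of the lists.
\end{enumerate}
\end{algo}

\begin{lemma}[Correctness of $\Rec$]\label{lem:rec}
If $H$ is good, $|Z|=R$, and $G_H(j,\kappa)=1$ for all $j\in Z$, then $\Rec(H,Z)$ outputs $\kappa$.
\end{lemma}
\begin{proof}
The data-type tests used in Step~2 form a chain, because each pivot is a data coordinate outside the current $U$. The address-type tests also form a chain, because they lie in distinct blocks. Suppose that one of the two chains reaches length $h$. When this first happens, fewer than $2h$ iterations have occurred, so the current $Z$ has size at least $\gamma^{2h}R\ge R_0$. All its elements pass that chain, which contradicts the goodness of $H$. Therefore, at the end of Step~2,
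\begin{equation}\label{eq:small}
|B|\le h-1,\qquad\text{and $U$ has at most $h-1$ coordinates in each block.}
\end{equation}
The second statement uses that an admissible set has at most one data coordinate per block.

From now on, $Z,U,B$ denote the final sets. Let $j$ be uniform in $Z$, and let $\xi_e=u_\kappa(H(j)_e)$ for $e\in[t]$. Then $F(\xi)=1$ always. Suppose, for a contradiction, that $\kappa$ is not output. We first show that
\begin{equation}\label{eq:bias}
|\E\,\chi_I(\xi)|\le2\gamma\qquad\text{for every open pair }(I,e).
\end{equation}
Condition on $H(j)_{I\setminus\{e\}}=v$. Let $p_1\ge\dots\ge p_{|\Sigma|}$ be the conditional probabilities of the values of $H(j)_e$, and let $p_{|\Sigma|+1}=0$. This distribution is the mixture of the uniform distributions on the sets $\Top_s(Z,I,e,v)$ with weights $s(p_s-p_{s+1})$. For $s\ge s_0$, the mean of $u_\kappa$ on $\Top_s$ has magnitude below $1/\lambda\le\gamma$, since $\kappa$ was not output. The components with $s<s_0$ are supported in $\Top_{s_0}$, so their total weight is at most the conditional probability of passing the top test. Thus
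\[
\bigl|\E[\xi_e\mid v]\bigr|\le\gamma+\Pr[j\text{ passes the top test}\mid v].
\]
The other factors of $\chi_I(\xi)$ are signs determined by $v$. Since Step~2 has stopped, $j$ passes the top test with probability below $\gamma$. Averaging over $v$ proves \eqref{eq:bias}.

Let $K(\xi)$ be the number of blocks whose address selects a coordinate in $U$. We derive incompatible lower and upper bounds on $\E K(\xi)$.

For the lower bound, let $\bar F$ be obtained from $F$ by averaging uniformly over all data coordinates outside $U$. The difference $F-\bar F$ consists of the terms of \eqref{eq:fourier} that contain such a coordinate, and \eqref{eq:bias} applies to each of them. Hence
\[
\E[1-\bar F(\xi)]=\E[F(\xi)-\bar F(\xi)]\le2\gamma\cdot2^t .
\]
In the average defining $\bar F(\xi)$, exactly $K(\xi)$ inputs of $f$ are fixed, and the others are independent and uniform. If $K(\xi)<3^k$, Lemma~\ref{lem:f} gives $1-\bar F(\xi)\ge2^{-q}\ge2^{-t}$. Since $1-\bar F\ge0$, Markov's inequality yields $\Pr[K(\xi)<3^k]\le2\gamma\cdot2^{2t}=1/4$. So
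\[
\E K(\xi)\ge\tfrac34\cdot3^k .
\]

For the upper bound, consider a block outside $B$. Inequality \eqref{eq:bias} applies to every nonempty set of its address coordinates. By Fourier inversion, each of its $m$ addresses has probability at most $(1+2\gamma m)/m\le2/m$. Using \eqref{eq:small},
\[
\E K(\xi)\le(h-1)+q\cdot\frac{2(h-1)}m\le h-1+\frac{k\,12^k}{32^k}\le h\le\tfrac12\cdot3^k .
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
For uniform $H$, the vector $H(j)$ is uniform in $\Sigma^t$. The function $u_\kappa$ is balanced, so the input of $F$ is uniform, and so are the selected bits. Lemma~\ref{lem:f} gives~(a).

For~(b), let $\phi_H(j)$ consist of the indicators $\I[H(j)_I=v]$ for all admissible $I$ and all $v\in\Sigma^I$. There are $r\le2^t|\Sigma|^d$ of them. Each term of \eqref{eq:fourier} becomes a function of $H(j)_I$, and hence a linear combination of these indicators with coefficients determined by $\kappa$.

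Property~(c) follows from Claim~\ref{cla:good} and Lemma~\ref{lem:rec}.

Finally, $|\Sigma|\le\poly(\lambda)$ and $2^t\le\lambda$, so $r$, $R$ and the length of $H$ are $\lambda^{O(d)}$ with an absolute implied constant. On any input, Step~2 has at most $t+q$ iterations, since each one enlarges $U$ or $B$. Each iteration, and Step~3, considers at most $t2^t|\Sigma|^{d}$ tuples $(I,e,v,s)$. All running times are therefore $\lambda^{O(d)}$.
\end{proof}

\section{The Concept Class and Its Two Learners}\label{sec:class}

We now define the factor $y_\kappa$. Every example carries encryptions of its own label, together with keys that decrypt the label of every \emph{other} example. One training example is thus enough to predict all labels, but a predictor built this way can be traced back to that example. To prevent an example from decrypting itself, we use a simple cover-free family, as in broadcast encryption~\citep{KRS99}.

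Fix a legal pair $(k,\lambda)$. We use $2L$ instances of the tracing scheme with user set $J$, named by the pairs $(p,s)\in[L]\times\bits$. Each index $j=(j_1,\dots,j_L)\in J$ gets a random bit $y(j)$ and a \emph{record}
\[
w(j)=\Bigl(\mathsf{KeyGen}(\mathsf{msk}_{p,j_p},j),\ \Enc(\mathsf{pk}_{p,1-j_p},y(j))\Bigr)_{p\in[L]} .
\]
Let $y_\kappa(j)$ and $w_\kappa(j)$ denote these values when all coins, including those of the $2L$ setups, are outputs of the PRF with key $\kappa$ on distinct inputs. Both can be computed from $(\kappa,j)$ in time $\poly(\lambda)$.

For $i\ne j$, let $\Read(i,w;j,w')$ find the first $p$ with $i_p\ne j_p$ and decrypt the $p$th ciphertext of $w'$ with the $p$th key of $w$. For honest records, both belong to instance $(p,i_p)$.

A \emph{header} is a tuple $\pp=(k,\lambda,H,\rho,\com,\crs)$. A \emph{point} is a tuple $x=(\pp,j,w,\pi)$, where $\pi$ is a purported NIZK proof, under $\crs$, of the statement
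\[
\text{``for some $\kappa$, the string $\com$ is a commitment to $\kappa$ under $\rho$, and $w=w_\kappa(j)$.''}
\]
Fix an absolute integer constant $c_1\ge c_0$ such that points have self-delimiting encodings of at most $\lambda^{c_1d}$ bits. A header \emph{fits} $n$ if $(k,\lambda)$ is legal and $\lambda^{c_1d}\le n$. A string in $\bits^n$ is \emph{valid} if it is the zero-padded encoding of a point whose header fits $n$ and whose proof is accepted.

For headers that fit $n$, all sizes and running times in Theorem~\ref{thm:mask} are at most $n$. The cryptographic operations above take time $\poly(\lambda)$, with a polynomial that does not depend on $k$. In particular, validity can be checked in time $\poly(n)$.

For any header $\pp$ that fits $n$ and any $\kappa\in\bits^\lambda$, define
\[
c_{\pp,\kappa}(x)=\begin{cases}y_\kappa(j)\cdot G_H(j,\kappa)&\text{if $x$ is valid, with header $\pp$ and index $j$,}\\0&\text{otherwise.}\end{cases}
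\]
A circuit for this function can be built from $(\pp,\kappa)$ in time $\poly(n)$. We call $(\pp,\kappa)$ \emph{sound} if:
\begin{enumerate}
\item[(S1)] $H$ is good;
\item[(S2)] under $\rho$, the string $\com$ can be opened to $\kappa$ and to no other value;
\item[(S3)] every valid point $(\pp,j,w,\pi)$ has $w=w_\kappa(j)$;
\item[(S4)] $\Read(i,w_\kappa(i);j,w_\kappa(j))=y_\kappa(j)$ for all $i\ne j$.
\end{enumerate}

\begin{definition}[The Class]\label{def:class}
$\C_n$ consists of the zero function and the functions $c_{\pp,\kappa}$ for which $\pp$ fits $n$ and $(\pp,\kappa)$ is sound.
\end{definition}

None of our algorithms needs to check soundness. By (S2), each header belongs to at most one sound pair, so distinct concepts have disjoint supports. An online learner that predicts $0$ until it sees a positive example then knows the target, and so makes at most one mistake. The Littlestone dimension and the VC dimension are therefore at most one.

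\begin{lemma}[Agnostic Learning]\label{lem:agn}
$\C$ has an efficient agnostic learner.
\end{lemma}
\begin{proof}
For a valid point $x^\circ=(\pp,i,w^\circ,\pi^\circ)$, define a feature map $\Phi_{x^\circ}$ as follows. If $x=(\pp,j,w,\pi)$ is valid with the same header, and either $j=i$ or $\Read(i,w^\circ;j,w)=1$, let $\Phi_{x^\circ}(x)=\phi_H(j)$. Otherwise, let $\Phi_{x^\circ}(x)=0$.

The learner draws $\lceil(2/\alpha)\ln(3/\beta)\rceil$ examples. For each valid point $x^\circ$ among them, it applies Lemma~\ref{lem:l1} to $\Phi_{x^\circ}$ with fresh examples, accuracy $\alpha/2$ and failure probability $\beta/3$. The candidates are the resulting hypotheses and the zero function. Using another fresh sample, it selects a candidate whose error is within $\alpha/2$ of the best one, with probability at least $1-\beta/3$. The running time is polynomial.

Let $c\in\C_n$ be optimal for $\D$. If $\Pr[c(x)=1]<\alpha/2$, the zero function has error at most $\opt_\D+\alpha/2$. Otherwise $c=c_{\pp,\kappa}$, and with probability at least $1-\beta/3$ the first sample contains a point $x^\circ$ with $c(x^\circ)=1$. Its index $i$ has $y_\kappa(i)=1$. By (S3) and (S4), $\Phi_{x^\circ}(x)=y_\kappa(j)\phi_H(j)$ for every valid $x$ with header $\pp$ and index $j$. Theorem~\ref{thm:mask}(b) then gives
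\[
c(x)=\langle\theta_\kappa,\Phi_{x^\circ}(x)\rangle\qquad\text{for all }x\in\bits^n .
\]
So the candidate obtained from $x^\circ$ has error at most $\opt_\D+\alpha/2$ with probability at least $1-\beta/3$. A union bound completes the proof.
\end{proof}

The private learner handles two cases. If the positive examples concentrate on few indices, it can release these indices. If they do not, many disjoint groups of examples each recover the same key $\kappa$, and it can release $\kappa$ by subsample-and-aggregate~\citep{NRS07}.

\begin{algo}[$\Rea$]
The three steps use disjoint parts of the sample. Strings are padded to length $2n$, and $\Hea$ is run with parameters $\varepsilon$ and $\beta/3$.
\begin{enumerate}
\item Take $N_1$ examples. Map each valid positive example to its pair $(\pp,j)$, and every other example to $\bot$. Run $\Hea$. Let $g_0$ be the indicator of the valid points whose pair is in the output.
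\item Take $N_1$ groups of $\lceil8n/\alpha\rceil$ examples. If the valid positive examples of a group share a header $\pp$ and have at least $R$ distinct indices, run $\Rec$ on $R$ of these indices, choose a uniform $\kappa'$ from its list, and map the group to $(\pp,\kappa')$. Here $H$ and $R$ are determined by $\pp$. In all other cases, including that of an empty list, map the group to $\bot$. Run $\Hea$.
\item The candidates are $g_0$ and the functions $c_{\pp,\kappa'}$ for the well-formed pairs output in Step~2. Count the mistakes of each candidate on $N_2$ examples, add Laplace noise of scale $(N_1+1)/\varepsilon$ to each count, and output the candidate with the smallest noisy count.
\end{enumerate}
\end{algo}

\begin{lemma}[Privacy and Utility of $\Rea$]\label{lem:rea}
For suitable $N_1,N_2\le\poly(n,1/\alpha,1/\varepsilon,\log(1/\beta))$, the algorithm $\Rea$ is an efficient $\varepsilon$-DP PAC learner for $\C$.
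\end{lemma}
\begin{proof}
On any dataset, an example affects one item in Step~1, one item in Step~2, or the at most $N_1+1$ counts in Step~3, each by at most one. Thus each step is $\varepsilon$-DP in its own part of the sample, given the earlier outputs. Since the parts are disjoint, the algorithm is $\varepsilon$-DP. It runs in polynomial time on every input.

Let $\tau$ be the threshold of Lemma~\ref{lem:heavy}, which depends only logarithmically on $N_1$. By the Chernoff bound, we can choose a polynomial $N_1$ so that an event of probability at least $\alpha/(4n)$ occurs at least $\tau$ times in $N_1$ independent trials, except with probability $\alpha\beta/(12n)$. We then choose a polynomial $N_2$ so that Step~3 returns a candidate within $\alpha/2$ of the best one, except with probability $\beta/3$. It remains to show that some candidate has error at most $\alpha/2$, except with probability $2\beta/3$.

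If the target is zero, then $g_0=0$ whenever $\Hea$ succeeds. Otherwise, let the target be $c=c_{\pp,\kappa}$, and let $\nu(j)$ be the probability of drawing a positive example with index $j$. Recall that $R\le n$.

Suppose first that some set $Z$ of fewer than $R$ indices has $\nu(J\setminus Z)\le\alpha/4$. Then the indices with $\nu(j)<\alpha/(4n)$ have total mass at most $\alpha/2$. There are at most $4n/\alpha$ other indices. Except with probability $2\beta/3$, Step~1 outputs the pairs of all these other indices, and outputs only pairs of positive examples. The value of $c$ on a valid point depends only on its header and index, so $g_0\le c$ pointwise. Hence $\err_\D(g_0)\le\alpha/2$.

Now suppose that there is no such set. As long as fewer than $R$ distinct positive indices have been seen, the next example supplies a new one with probability more than $\alpha/4$. The expected number of examples needed to see $R$ of them is at most $4n/\alpha$, so a group contains $R$ of them with probability at least $1/2$. Each of these indices has $G_H(j,\kappa)=1$. By (S1) and Theorem~\ref{thm:mask}(c), the list of such a group contains $\kappa$, and it has length at most $n$. Each group is therefore mapped to $(\pp,\kappa)$ with probability at least $1/(2n)$. Except with probability $2\beta/3$, Step~2 outputs this pair, and $c$ itself is a candidate.
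\end{proof}

\section{Hardness of Private Agnostic Learning}

The hard distribution labels index $j$ by $y_\kappa(j)$ and ignores the mask. It is close to a realizable distribution because the mask has few zeros. It can also be sampled without ever evaluating $G_H$, which is what allows us to remove $\kappa$ from the experiment.

\begin{lemma}\label{lem:hard}
Assume LWE, and let $\varepsilon>0$ and $\eta\in(0,1/2)$ be constants. No $\poly(n)$-time algorithm $\A$ taking $N=N(n)$ examples has both of the following properties:
\begin{enumerate}
\item $\A$ is $(\varepsilon,\delta)$-DP with $\delta=o(1/N)$.
\item For all large $n$ and every $\D$ with $\opt_\D\le\eta$, with probability at least $1/2$ it outputs a circuit $g$ with $\err_\D(g)\le1/2-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\A$ exists, and let $a$ be an integer with $N\le n^a$. Since $h/d\to\infty$, we can fix $k$ such that
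\[
2^{-k}\le\eta/8\qquad\text{and}\qquad h>2ac_1d .
\]
Let $\lambda$ tend to infinity through the powers of two, and let $n=\lambda^{c_1d}$. Then $M=\lambda^h\ge\lambda N^2$. Because $k$ is now fixed, $n$, $N$ and $M$ are all polynomial in $\lambda$.

\paragraph{The real experiment.} Sample $\kappa$, $H$ and $\rho$ uniformly, generate $\crs$ honestly, and let $\com$ be a commitment to $\kappa$. This defines a header $\pp$. For every $j\in J$, let $y_j=y_\kappa(j)$ and $x_j=(\pp,j,w_\kappa(j),\pi_j)$, where $\pi_j$ is an honest proof. Let $\D$ be uniform on the $M$ pairs $(x_j,y_j)$. Draw independent uniform indices $j^{(1)},\dots,j^{(N)}$, and run $\A$ on the corresponding examples to obtain $g$. Let $Q=\{j^{(1)},\dots,j^{(N)}\}$.

With probability $1-\negl$, every $x_j$ is valid and $(\pp,\kappa)$ is sound. Validity follows from completeness of the proofs. Condition (S1) follows from Theorem~\ref{thm:mask}(c), condition (S2) from binding, and condition (S3) from binding and soundness of the proofs. With truly random coins, (S4) follows from correctness of decryption and a union bound over $M^2$ pairs. It can be checked in polynomial time from the records and labels, so it also holds with PRF coins.

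On this event, $\opt_\D\le\err_\D(c_{\pp,\kappa})$, and the latter is at most the fraction of $j$ with $G_H(j,\kappa)=0$. By Theorem~\ref{thm:mask}(a) and Markov's inequality, this fraction exceeds $\eta$ with probability at most $1/8$. Hence $\err_\D(g)\le1/2-\eta$ with probability at least $7/16-\negl$.

\paragraph{The ideal experiment.} We make three changes in order. First, we simulate $\crs$ and all the proofs. The opening of $\com$ is then unused, so next we replace $\com$ by a commitment to $0^\lambda$. Now $\kappa$ is used only as a PRF key, so finally we replace the PRF by a random function. The whole experiment, including the computation of $\err_\D(g)$, takes time $\poly(\lambda)$. By zero knowledge, hiding and pseudorandomness, the resulting ideal experiment satisfies
\begin{equation}\label{eq:ideal}
\Pr[\err_\D(g)\le1/2-\eta]\ge1/3
\end{equation}
for large $\lambda$. We work in this experiment from now on.

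Let $V$ consist of the header, the simulation trapdoor, the $2L$ setups, all user keys in all records, the sample, and $g$. Conditioned on $V$, the pairs $(x_j,y_j)$ with $j\notin Q$ are independent. Each is obtained by drawing a uniform label, encrypting it $L$ times, and simulating a proof. For $j\notin Q$, let
\[
\Delta_j=\Pr[g(x_j)=y_j\mid V]-1/2 .
\]
Since $N/M\to0$, Hoeffding's inequality shows that $1/2-\err_\D(g)$ is within $\eta/4$ of $\frac1M\sum_{j\notin Q}\Delta_j$ with probability $1-o(1)$. By \eqref{eq:ideal}, the latter quantity is at least $3\eta/4$ with probability at least $1/4$. When this happens, at least $\eta M$ indices $j\notin Q$ have $\Delta_j\ge\eta/4$, because every $\Delta_j$ is at most $1/2$. So an independent uniform index $j^*$ satisfies
\begin{equation}\label{eq:star}
\Pr[j^*\notin Q\text{ and }\Delta_{j^*}\ge\eta/4]\ge\eta/4 .
\end{equation}

\paragraph{Tracing the hypothesis.} For each $p\in[L]$, we define a decoder $P_p$ for instance $(p,1-j^*_p)$. Given a ciphertext, it forms a record from the $L$ keys in $x_{j^*}$ and the following $L$ ciphertexts: fresh encryptions of $1$ in the positions before $p$, its input in position $p$, and fresh encryptions of $0$ in the positions after $p$. Position $p'$ always uses instance $(p',1-j^*_{p'})$. The decoder adds the header, the index $j^*$ and a simulated proof, and outputs the value of $g$ on the resulting point.

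Let $\mu_p$ be the probability that $g$ outputs $1$ on such a point when the first $p$ ciphertexts encrypt $1$ and the rest encrypt $0$. Then $\adv(P_p)=(\mu_p-\mu_{p-1})/2$. If $j^*\notin Q$, these advantages sum to $(\mu_L-\mu_0)/2=\Delta_{j^*}$. On the event in \eqref{eq:star}, some $P_p$ therefore has advantage at least $\zeta=\eta/(4L)$. Define
\[
T=\bigcup_{p\in[L]}\Trace^{P_p}(\mathsf{msk}_{p,1-j^*_p},\zeta).
\]

We claim that \eqref{eq:tt} applies to each of these runs. Fix $(p,s)$, and consider an adversary that receives the public key of instance $(p,s)$. It generates the header, the trapdoor, the other instances and all sampled indices itself. If $j^*_p=s$, it outputs a constant decoder. Otherwise, it requests the keys of the users $j\in Q$ with $j_p=s$, builds the sample, runs $\A$, and outputs $P_p$. It can build $P_p$ without further requests, because the keys in $x_{j^*}$ belong to the instances $(p',j^*_{p'})$, none of which is $(p,s)$. This adversary has polynomial size, requests only users in $Q$, and reproduces our experiment on the event $s=1-j^*_p$.

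A union bound over the $2L$ instances shows that, except with negligible probability, $T\subseteq Q$ and the event in \eqref{eq:star} implies $T\ne\emptyset$. Hence $\Pr[T\cap Q\ne\emptyset]\ge\eta/4-\negl$. For an independent uniform position $i\in[N]$ and large $\lambda$, we obtain
\begin{equation}\label{eq:in}
\Pr[j^{(i)}\in T]\ge\frac{\eta}{5N}.
\end{equation}

\paragraph{Contradicting privacy.} Let $T'$ be defined in the same way, except that the $i$th example given to $\A$ is replaced by $(0^n,0)$. The adversaries above now request keys only for users in $Q'=\{j^{(i')}:i'\ne i\}$. Thus $T'\subseteq Q'$ except with negligible probability, and
\begin{equation}\label{eq:out}
\Pr[j^{(i)}\in T']\le\Pr[j^{(i)}\in Q']+\negl\le\frac NM+\negl\le\frac1{\lambda N}+\negl .
\end{equation}
Fix all the randomness except the coins of $\A$ and of the tracing runs. The two inputs of $\A$ then differ in one entry, and $T$ and $T'$ are obtained from its output by the same randomized map. Applying differential privacy and averaging, \eqref{eq:in} and \eqref{eq:out} give
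\[
\frac\eta{5N}\le e^\varepsilon\Bigl(\frac1{\lambda N}+\negl\Bigr)+\delta=o(1/N),
\]
which is false for large $\lambda$.
\end{proof}

Together, the last three lemmas give the separation.

\begin{theorem}\label{thm:main}
Assume LWE. The class $\C$ of Definition~\ref{def:class} has VC dimension and Littlestone dimension at most one, an efficient $\varepsilon$-DP PAC learner for every $\varepsilon>0$, and an efficient agnostic learner.

For all constants $\varepsilon>0$ and $\eta\in(0,1/2)$, no polynomial-time $(\varepsilon,o(1/N))$-DP algorithm on $N$ examples achieves error at most $1/2-\eta$ with probability at least $1/2$ on all distributions with $\opt_\D\le\eta$. In particular, $\C$ has no efficient private agnostic learner.
\end{theorem}
\begin{proof}
The dimension bound was shown after Definition~\ref{def:class}. The two learners are given by Lemmas~\ref{lem:rea} and~\ref{lem:agn}, and the lower bound is Lemma~\ref{lem:hard}. An efficient private agnostic learner, run with $\alpha=1/8$, $\beta=1/2$, $\varepsilon=1$ and $\delta=2^{-n}$, would violate that lower bound with $\eta=1/8$.
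\end{proof}

\appendix
\section{Discussion on the Scope of the Separation}\label{app:disc}

\paragraph{Milder noise.} Suppose that each label $c(x)$ is flipped with a probability that may depend on $x$ but is at most a constant $\eta<1/2$. This is Massart noise, and it includes random classification noise. In this model the two learners can be combined efficiently, for any class.

Let $N$ be the sample size of the private realizable learner at failure probability $\beta/2$, and split the data into $N$ groups. In each group, run the agnostic learner with excess error $(1-2\eta)\beta/(4N)$ and failure probability $\beta/(4N)$, and use its hypothesis $g$ to relabel one held-out point of the group. Since $\err_\D(g)-\err_\D(c)\ge(1-2\eta)\Pr[g(x)\ne c(x)]$, all $N$ new labels agree with $c$ except with probability $\beta/2$. Run the private learner on these $N$ examples. Each original example affects only one of them, so privacy is preserved.

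Thus our class is privately and efficiently learnable under Massart noise of every constant rate below $1/2$, and not under adversarial label noise of any positive constant rate.

\paragraph{What is not shown.} Both of our learners are improper, so Theorem~\ref{thm:main} makes no claim about classes that admit efficient empirical risk minimization. Also, our lower bound is superpolynomial but not exponential. The hard distributions have support size $M\le n^{\log n}$, so an exponential separation would need different hard instances.

\end{document}
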